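# A regression-consistent ranking for every multivariate distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a general index is used for selection, a higher rank should mean a better distribution of all the variates. Positive correlation does not ensure this. We call a ranking *fair* if it respects coordinatewise dominance and the data vector is stochastically increasing in the rank. We prove that every probability distribution on $\mathbb R^p$ has a fair ranking if randomization is allowed. A fair ranking without randomization exists if and only if every antichain has probability zero, and in particular whenever there is a density. For a finite data set the fair ranking is unique. For independent samples from any fixed density, it converges to a non-additive version of Sei's objective general index. For a nonsingular Gaussian copula, the limit is the ranking by Sei's index itself.

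**Keywords:** antichain, Efron's monotonicity theorem, general index, ranking, regression dependence, stochastic order.

## 1 Introduction

Suppose that individuals are described by $p$ variates, each ordered so that larger is better, and that we have to rank them. A breeder or an admissions office will then keep those above some cut-off. Our aim is a ranking under which raising the cut-off never makes the selected group worse in any trait.

Sei [20] asked for a weighted sum with positive weights and positive correlation with every variate. He obtained one, the objective general index (OGI), from the scaling theorem of Marshall and Olkin [17]. He also proposed a functional OGI, which is a sum of increasing functions of the variates, and later proved its existence under copositivity and regularity assumptions [21]. These constructions control covariances with the index. They do not control what happens at a given cut-off, and selection by the OGI can lower the mean of a variate (Example 1).

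What is needed is that the data vector be stochastically increasing in the index, a multivariate form of regression dependence [16]. Efron [9] proved this for the sum of independent log-concave variables. Saumard and Wellner [19] gave sufficient conditions for the sum of two dependent variables. In combinatorics, the corresponding property of the rank function of a graded poset is the LYM property [14]. In these works the index is prescribed and the property is a restriction on the distribution.

In this paper the index is chosen to fit the distribution, and we determine exactly when this can be done. A monotone, continuously distributed index with Efron's property exists if and only if every antichain has probability zero. With randomization, a ranking with the same properties exists for every distribution on $\mathbb R^p$ (Theorem 1). No assumption on moments or on the sign of the dependence is needed.

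The two requirements also single out the OGI. On a finite data set they admit exactly one randomized ranking (Theorem 2). For independent samples from a density, this ranking converges to a population index that is Lipschitz in the Hellinger distance (Theorems 3 and 4). For a nonsingular Gaussian copula, the limit has the Marshall–Olkin weights. Thus Sei's weights follow from two ordinal conditions that mention neither sums nor covariances.

Several tools come from earlier work. The convex program in Theorem 2 defines the entropy of a poset [7, 12], and its description by intervals appears in [5]. Existence in the finite case is essentially a reformulation of that theory. We use the numéraire theorem of [13], much as in [15], together with a duality between functions and measures on curves of the kind found in [1, 2]. The proof of Theorem 4 follows the local-to-global method used for longest chains [8] and nondominated sorting [4], with rough bounds in the spirit of [3]. A related limit shape, for uniform random antichains, is obtained in [10].

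Section 2 gives the two conditions and the main theorem, which is proved in Sections 3 and 4. Finite data are treated in Section 5, the non-additive OGI in Section 6, and the large-sample limit in Section 7. Section 8 discusses limitations. The proof of the limit theorem is in the Appendix.

## 2 Two conditions on rankings

For $x,y\in\mathbb R^p$, write $x\le y$ if $x_i\le y_i$ for all $i$, and $x<y$ if in addition $x\ne y$. Write $x\ll y$ if $x_i<y_i$ for all $i$. A *chain* is a totally ordered set, and an *antichain* is a set with no pair $x<y$. A function is *monotone* if it is Borel and non-decreasing for $\le$. Put $\mathbf 1=(1,\dots,1)^\top$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density.

Let $X$ be a random vector in $\mathbb R^p$ with law $\mu$. A *ranking* is a random variable $U$, uniform on $[0,1]$ and defined jointly with $X$. Rankings are identified when the laws of $(X,U)$ agree. Any index with a continuous distribution gives a ranking through its distribution function.

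**Definition 1.** A ranking is *consistent* if the law of $(X,U)$ is carried by a Borel set containing no two points $(x,u)$, $(y,v)$ with $x<y$ and $u>v$. It is *regression consistent* if
$$t\mapsto E[f(X)\mid U=t]$$
has a non-decreasing version for every bounded monotone $f$. It is *fair* if it has both properties.

Under regression consistency, $E[f(X)\mid U>t]$ is non-decreasing in the cut-off $t$. Here $f$ may be the indicator that one variate exceeds a threshold, or any bounded monotone utility.

If $X\sim\mathrm N(0,S)$ with $S$ positive definite and $w\neq0$, the ranking by $w^\top X$ is consistent exactly when $w\ge0$. It is regression consistent exactly when $Sw\ge0$. So Definition 1 is an ordinal form of the consistency and covariance consistency of [20]. For other distributions the second condition asks for more.

**Example 1.** Take five individuals $(1,4),(2,5),(3,3),(4,2),(5,1)$. The two variances are equal, so the OGI ranks by $x_1+x_2$. It is positively correlated with both variates. Yet the winner is $(2,5)$, whose first variate is below the mean.

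Our main result is the following.

**Theorem 1.** Every random vector $X$ in $\mathbb R^p$ has a fair ranking. Moreover, the following conditions are equivalent.

(i) $\mu(A)=0$ for every Borel antichain $A$.

(ii) There is a monotone $g:\mathbb R^p\to[0,1]$ such that $g(X)$ is a fair ranking.

(iii) There is a Borel function $g$ such that $g(X)$ is a regression consistent ranking.

An antichain meets each line parallel to the first axis at most once, so (i) holds whenever $X$ has a density.

The rankings we construct also give a one-factor representation
$$X=F(U,W),\qquad W\text{ independent of }U,\quad F\text{ non-decreasing in }U. \tag{1}$$

Clearly (ii) implies (iii). We next show that (iii) implies (i).

*Proof of (iii) ⇒ (i).* Let $U=g(X)$, and let $A$ be an antichain with $\mu(A)>0$. Choose a closed nowhere dense set $T\subset[0,1]$ of measure greater than $1-\mu(A)$. There is a compact set $K\subset A\cap g^{-1}(T)$ with $\mu(K)>0$.

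Put $K^\uparrow=K+[0,\infty)^p$. Since $K$ is an antichain, both $K^\uparrow$ and $K^\uparrow\setminus K$ have monotone indicators. Hence $q(t)=P(X\in K\mid U=t)$ has a version that is a difference of two non-decreasing functions. It vanishes almost everywhere on the dense open complement of $T$, and therefore at each of its continuity points. Thus $\mu(K)=\int q=0$, a contradiction. □

## 3 Decomposition of a distribution into chains

We recall the numéraire theorem. Random variables that agree almost surely are identified in it.

**Lemma 1** ([13], Theorem 1.1)**.** Let $\mathcal L$ be a convex set of finite non-negative random variables. Suppose that it is closed and bounded in probability and has an almost surely positive member. Then it has an almost surely positive member $\ell$ such that $E[\ell'/\ell]\le1$ for all $\ell'\in\mathcal L$.

Let $Q_d=[0,1]^d$. A *chain law* is a probability measure on $Q_d\times[0,1]$ whose support is a chain and whose last marginal is uniform. Under a chain law, $X=F(U)$ almost surely, where $F$ is the vector of marginal quantile functions.

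Let $\mathcal K_d$ be the set of mixtures of chain laws. A law in $\mathcal K_d$ has the representation (1). It is therefore regression consistent, because $E[f(X)\mid U=t]=E f(F(t,W))$. Incomparable pairs form an open set, so the set of chain laws is weakly compact, and so is $\mathcal K_d$. Deleting a coordinate of $X$ maps $\mathcal K_{d+1}$ into $\mathcal K_d$.

Let $\Gamma$ be the set of non-decreasing curves $\gamma:[0,1]\to Q_d$ with $\mathbf 1^\top\gamma(t)/d=t$. These curves are uniformly Lipschitz, so $\Gamma$ is compact in the uniform norm. Every chain lies on a member of $\Gamma$: take its closure, add $0$ and $\mathbf 1$, and fill the gaps with segments.

**Lemma 2.** Let $X$ have law $\lambda$ on $Q_d$. Suppose that for every Borel set $B$ with $\lambda(B)>0$ there is $\gamma\in\Gamma$ such that $\gamma^{-1}(B)$ has positive Lebesgue measure. Then there is a monotone $g:Q_d\to[0,1]$ such that the law of $(X,g(X))$ belongs to $\mathcal K_d$.

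*Proof.* Let $\mathcal L$ be the set of Borel functions $\ell:Q_d\to[0,\infty]$ such that
$$\int_0^1\ell(\gamma(t))\,dt\le1\quad\text{for every }\gamma\in\Gamma .$$
By hypothesis, each member is finite $\lambda$-almost everywhere. The set is convex and contains the constant $1$. By Fatou's lemma it is closed under pointwise lower limits of sequences, so it is closed in probability.

It is also bounded in probability. Otherwise there are $\epsilon>0$ and $\ell_k\in\mathcal L$ with $\lambda(\ell_k>4^k)\ge\epsilon$. Then $\sum_{k\ge1}2^{-k}\ell_k$ belongs to $\mathcal L$ and is infinite on a set of measure at least $\epsilon$.

Take $\ell$ from Lemma 1. By Lusin's theorem there are increasing compact sets $K_k$, with union of full measure, on which $\ell$ is finite and continuous. Replace $\ell$ by zero outside this union.

The measure $\nu=\ell^{-1}\lambda$ is finite, and Lemma 1 gives
$$\int\varphi\,d\nu\le\max_{\gamma\in\Gamma}\int_0^1\varphi(\gamma(t))\,dt \tag{2}$$
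for continuous $\varphi\ge0$. For a probability measure $\pi$ on $\Gamma$, let $\bar\pi$ be the image of $\pi\otimes dt$ under $(\gamma,t)\mapsto\gamma(t)$. The non-negative measures dominated by some $\bar\pi$ form a weakly compact convex set. Its support function at a continuous $\varphi$ is $\max_\gamma\int\varphi_+\circ\gamma$. By (2) and the separation theorem, $\nu\le\bar\pi$ for some $\pi$.

It follows that $\lambda\le\ell\bar\pi$. The right side has mass at most one. Hence
$$\lambda=\ell\bar\pi,\qquad \int_0^1\ell\circ\gamma=1\quad\text{for $\pi$-almost every }\gamma. \tag{3}$$

Put $L_\gamma(t)=\int_0^t\ell\circ\gamma$ and
$$g(x)=\sup\{L_\gamma(t):\gamma\in\Gamma,\ \gamma(t)\le x\}.$$
This function is non-decreasing and takes values in $[0,1]$. It is Borel, being the increasing limit of the upper semicontinuous functions defined in the same way from $\ell1_{K_k}$.

Suppose that $L_\gamma(1)=1$ and $\gamma'(t')\le\gamma(t)$. Follow $\gamma'$ up to $t'$, then a segment to $\gamma(t)$, and then $\gamma$. The resulting curve is in $\Gamma$, so $L_{\gamma'}(t')+1-L_\gamma(t)\le1$. This proves that $g(\gamma(t))=L_\gamma(t)$ for all $t$.

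Now draw $\gamma$ from $\pi$, and then draw $T$ from the density $\ell\circ\gamma$. By (3), $\gamma(T)$ has law $\lambda$. Given $\gamma$, the variable $g(\gamma(T))=L_\gamma(T)$ is uniform, and $(\gamma(T),L_\gamma(T))$ has a chain law. □

Lemma 2 already covers distributions with a density. For a singular distribution, a set of full measure can meet every curve in length zero. In the next section we repair this by constructing an extra coordinate. The construction uses the following weak form of Theorem 1.

**Lemma 3.** There is a Borel map $\lambda\mapsto\kappa_\lambda$ from probability measures on $Q_d$ to $\mathcal K_d$ with the following properties. The $Q_d$-marginal of $\kappa_\lambda$ is $\lambda$, and its support contains no points $(y,u)$, $(y',u')$ with $y\ll y'$ and $u>u'$.

*Proof.* The forbidden pairs form an open set. Hence the laws $\kappa\in\mathcal K_d$ for which $\kappa\otimes\kappa$ vanishes on it form a compact set $\mathcal P$.

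Suppose first that $X$ takes finitely many values $x^1,\dots,x^n$, listed in an order extending $<$. Given $X=x^j$, let $Z$ be uniform on $((j-1)/n,j/n)$. The law of $(X,Z)$ satisfies the hypothesis of Lemma 2, and $U=g(X,Z)$ is consistent with $X$. So the law of $(X,U)$ is in $\mathcal P$.

Finitely supported measures are dense. The marginal map on $\mathcal P$ is therefore a continuous surjection between compact metric spaces. Every such map has a Borel right inverse [11]. □

## 4 Existence of fair rankings

By applying $\Phi$ to each coordinate, we may assume that $\mu$ lives on $Q_p$. For a non-empty set $I\subset\{1,\dots,p\}$, write $x\prec_I y$ if $x\le y$ and $x_i<y_i$ for all $i\in I$. Call a Borel set of positive measure *$I$-rich* if each of its Borel subsets of positive measure contains a pair $x\prec_I y$.

**Lemma 4.** Assume (i). Every Borel set $B$ of positive measure contains, for some $I$, an $I$-rich set $R$ in which any two comparable points have the same coordinates outside $I$.

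*Proof.* Suppose that $B$ contains no $\{i\}$-rich set for any $i$. Passing $p$ times to a subset of positive measure removes all pairs $x\prec_{\{i\}}y$, for $i=1,\dots,p$. This leaves an antichain of positive measure, contrary to (i).

We can therefore choose $I$ maximal among the index sets for which $B$ contains an $I$-rich set. Start from such a set. For each $j\notin I$ in turn, maximality lets us pass to a subset of positive measure without pairs $x\prec_{I\cup\{j\}}y$. Finally pass to a compact subset $K$ of positive measure. Then $K$ is $I$-rich, and any pair $x\prec_I y$ in $K$ agrees outside $I$.

Let $R$ be the set of $x\in K$ such that $v\prec_I x$ for some $v\in K$. It is $\sigma$-compact. The set $K\setminus R$ contains no $\prec_I$-pair, so it is null. If $x\le y$ in $R$, take $v\in K$ with $v\prec_I x$. Then $v\prec_I y$ as well, so $x_j=v_j=y_j$ for $j\notin I$. □

Call a function $s:R\to[0,1]$ a *scale* on a Borel set $R$ if it is monotone on $R$ and has the following property: every Borel subset of $R$ of positive measure contains a chain whose image under $s$ has positive outer Lebesgue measure.

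**Lemma 5.** Under (i), there is a scale on $Q_p$.

*Proof.* We first construct a scale on a set $R$ given by Lemma 4. Write $x=(y,z)$, where $y$ consists of the coordinates in $I$. Disintegrate the normalized restriction of $\mu$ to $R$ as $\lambda_z(dy)\,\eta(dz)$. Using Lemma 3, define
$$\kappa(dy,dz,du)=\kappa_{\lambda_z}(dy,du)\,\eta(dz).$$
Let $S_z$ be the support of $\kappa_{\lambda_z}$, and put
$$s(y,z)=\sup\{u':(y',u')\in S_z,\ y'\ll y\},\qquad\sup\emptyset=0 .$$
For $t\ge0$, we have $s(y,z)>t$ exactly when $\kappa_{\lambda_z}\{y'\ll y,\ u'>t\}>0$. So $s$ is Borel. It is non-decreasing in $y$, and comparable points of $R$ have the same $z$. Hence $s$ is monotone on $R$.

We claim that $u=s(y,z)$ holds $\kappa$-almost surely. By Lemma 3, $s(y,z)\le u$ whenever $(y,u)\in S_z$. If the claim fails, there are a number $t$ and a compact set of positive $\kappa$-measure on which
$$(y,z)\in R,\qquad (y,u)\in S_z,\qquad s(y,z)<t<u .$$
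Its projection to $R$ has positive measure. Since $R$ is $I$-rich, the compact set contains triples $(y,z,u)$ and $(y',z,u')$ with $y\ll y'$. Then $s(y',z)\ge u>t$, which is impossible. The claim follows.

Let $B\subset R$ have positive measure. For some $z$, the set $\{(y,u):(y,z)\in B,\ u=s(y,z)\}$ has positive $\kappa_{\lambda_z}$-measure. It therefore has positive measure under some chain law. Its intersection with the support of that law is a chain whose $u$-projection has positive outer measure. Thus $s$ is a scale on $R$.

By Lusin's theorem and exhaustion, we obtain countably many disjoint compact sets $K_k$, $k\ge1$, covering almost all of $Q_p$, each with a continuous scale $s_k$. Extend $s_k$ to $Q_p$ by
$$s_k(x)=\max\{s_k(v):v\in K_k,\ v\le x\},\qquad\max\emptyset=0 .$$
The extension is non-decreasing and upper semicontinuous. Put $s=\sum_k2^{-k}s_k$. Along any chain, $s_k$ is a Lipschitz function of $s$. So a chain with non-null image under some $s_k$ has non-null image under $s$, and $s$ is a scale on $Q_p$. □

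*Proof of Theorem 1.* Assume (i), and let $s$ be a scale on $Q_p$. Consider the law of $(X,s(X))$ on $Q_{p+1}$. Every Borel set $B$ of positive measure contains a chain whose last coordinates form a non-null set. This chain lies on a curve $\gamma\in\Gamma$. Since $\gamma$ is Lipschitz, $\gamma^{-1}(B)$ is non-null. Lemma 2 gives a monotone function $\tilde g$, and $g(x)=\tilde g(x,s(x))$ satisfies (ii).

Now let $\mu$ be arbitrary. Choose a maximal disjoint family of compact antichains $A_k$, $k\ge1$, of positive measure. It is countable, and every Borel antichain disjoint from $A=\bigcup_kA_k$ is null. For $w\in[0,1]$ put
$$s(x,w)=\sum_k2^{-k}\bigl(1_{A_k^\uparrow\setminus A_k}(x)+w\,1_{A_k}(x)\bigr).$$
Then $x<y$ implies $s(x,1)\le s(y,0)$. Let $V$ be uniform on $[0,1]$ and independent of $X$, and put $\tilde X=(X,s(X,V))$.

Every Borel antichain $N\subset Q_{p+1}$ is null for $\tilde X$. Indeed, for $x\in A$, at most one $w$ satisfies $(x,s(x,w))\in N$. Outside $A$, the function $s$ does not depend on $w$, and $\{x\notin A:(x,s(x,0))\in N\}$ is an antichain.

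Apply the first part of the proof to $\tilde X$, and let $U=g(\tilde X)$. The law of $(X,U)$ belongs to $\mathcal K_p$, so $U$ is regression consistent. This law is carried by
$$\{(x,u):g(x,s(x,0))\le u\le g(x,s(x,1))\},$$
which shows that $U$ is consistent. □

## 5 Uniqueness for finite and ordered categorical data

Let $X$ take values in a finite set $A$, with probabilities $m_x>0$. This covers data matrices and contingency tables with ordered categories. Consider the convex program
$$\text{maximize }\sum_{x\in A}m_x\log\ell_x\quad\text{subject to }\sum_{x\in C}\ell_x\le1\ \text{ for every chain }C\subset A . \tag{4}$$
Let $\ell$ be its unique solution. Let $a_x$ be the largest sum of $\ell$ over a chain strictly below $x$, and put $b_x=a_x+\ell_x$.

**Theorem 2.** A finitely supported distribution has exactly one fair ranking. Given $X=x$, it is uniform on $[a_x,b_x]$. Moreover, there is a random chain $C$ such that $P(x\in C)=m_x/\ell_x$ and the intervals $[a_x,b_x]$, $x\in C$, tile $[0,1]$.

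*Proof.* A fair ranking $U$ exists by Theorem 1. For this proof, let $[a_x,b_x]$ be the smallest closed interval carrying $U$ given $X=x$, and let $\ell_x>0$ be its length. We show that these agree with the quantities above.

Consistency gives $b_x\le a_y$ for $x<y$, so $\ell$ is feasible in (4). It also gives, for almost every $t\in(a_x,b_x)$,
$$P(X=x\mid U=t)=P(X\ge x\mid U=t)=P(X\le x\mid U=t).$$
The second expression is non-decreasing in $t$ and the third is non-increasing. So the first is constant, equal to $m_x/\ell_x$.

The endpoints cut $[0,1]$ into finitely many pieces. The conditional law of $X$ is constant on each piece and increases stochastically from one piece to the next. By Strassen's theorem [22], these laws have a coupling $Z_1\le\dots\le Z_r$. Let $C=\{Z_1,\dots,Z_r\}$.

Suppose that $x\in C$ and that the $k$th piece lies in $[a_x,b_x]$. Then $Z_k$ is comparable with $x$ and their intervals overlap, so $Z_k=x$. This proves both assertions about $C$.

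For every feasible $\ell'\ge0$ we now have
$$\sum_xm_x\frac{\ell'_x}{\ell_x}=E\sum_{x\in C}\ell'_x\le1 . \tag{5}$$
Since $\log r\le r-1$, the vector $\ell$ solves (4). The sum of $\ell$ over a chain strictly below $x$ is at most $a_x$. Equality holds for the part below $x$ of any realization of $C$ containing $x$. □

**Example 2.** In Example 1 the only comparable pair is $(1,4)<(2,5)$. These individuals receive $[0,1/2]$ and $[1/2,1]$, and the other three receive $[0,1]$. The mean of $X$ is $(2.8,2.8)$ on the lower half of the ranking and $(3.2,3.2)$ on the upper half.

## 6 Non-additive OGI

Let $X$ have a density $\rho$. Fair rankings need not be unique, as the Gaussian case shows. We now single out one of them.

Let $\mathcal M$ be the set of monotone functions $\mathbb R^p\to[0,1]$. We use three standard facts. A monotone function $f$ is differentiable almost everywhere [6]. Its distributional partial derivatives are non-negative measures whose absolutely continuous parts have densities $\partial_if$. Every sequence in $\mathcal M$ has a subsequence converging to some $f\in\mathcal M$ at all continuity points of $f$ (Helly's theorem).

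Inside expectations, functions are evaluated at $X$, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

**Definition 2.** A function $g\in\mathcal M$ is *objective* for $\rho$ if $\partial_ig(X)>0$ almost surely for each $i$, and
$$E[Df]\le1\quad\text{for all }f\in\mathcal M,\qquad\text{where }Df=\frac1p\sum_{i=1}^p\frac{\partial_if}{\partial_ig}. \tag{6}$$
We call $G=\sqrt p\,\Phi^{-1}(g)$ *the non-additive OGI*.

By the chain rule, the definition is invariant under increasing diffeomorphisms of the individual coordinates.

**Theorem 3.** Every density $\rho$ on $\mathbb R^p$ has an objective function $g$, unique up to $\mu$-null sets. It has the following properties.

(i) $U=g(X)$ is a fair ranking. In particular, $G(X)\sim\mathrm N(0,p)$. If $X_i$ is integrable, then $E[X_i\mid U=t]$ is strictly increasing.

(ii) For every monotone $f\in L^2(\mu)$,
$$E[Gf]\ge\sum_iE[\partial_if/\partial_iG].$$

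(iii) If $\tilde g$ is objective for a density $\sigma$, then
$$\|g-\tilde g\|\le4\Bigl(\int(\sqrt\rho-\sqrt\sigma)^2\Bigr)^{1/2}.$$

(iv) Let $X\sim\mathrm N(0,S)$ with $S$ positive definite. Then $G(X)=w^\top X$, where $w$ is the objective weight of [20], that is, the positive solution of $w_i(Sw)_i=1$, $i=1,\dots,p$.

*Proof.* *Existence.* Give $\mathbb R^p\times\{1,\dots,p\}$ the product of $\mu$ and the uniform law. Let $\mathcal L$ consist of the functions $\ell$ such that $0\le\ell(x,i)\le\partial_if(x)$ almost surely for some $f\in\mathcal M$. This set is convex and has a positive member. It is bounded in probability, because $\mu$ is absolutely continuous and $\int_{[-r,r]^p}\partial_if\le(2r)^{p-1}$.

If $f_k\to f$ almost everywhere, the distributional derivatives converge as measures. Fatou's lemma then gives $\liminf_k\partial_if_k\le\partial_if$ almost everywhere. Together with Helly's theorem, this shows that $\mathcal L$ is closed. Any $g\in\mathcal M$ whose derivatives dominate the element given by Lemma 1 is objective.

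*A test inequality.* Let $\Psi\in C^1([0,1]^2)$ have partial derivatives $\Psi_1$ and $\Psi_2\ge0$, and let $f\in\mathcal M$. For large $M$, the function $Mg+\Psi(g,f)$ is monotone, with oscillation at most $M+\Psi(1,1)-\Psi(0,0)$. Applying (6) to it, we obtain
$$E[\Psi_1(g,f)+\Psi_2(g,f)\,Df]\le\Psi(1,1)-\Psi(0,0). \tag{7}$$

*Proof of (i) and (ii).* The choices $\Psi(u,v)=\pm\varphi(u)$ give $E\varphi'(U)=\int_0^1\varphi'$, so $U$ is uniform. It is consistent because $g$ is monotone. Next take $\Psi(u,v)=\varphi(u)v$, where $\varphi\ge0$ has compact support in $(0,1)$. Then
$$-E[\varphi'(U)f]\ge E[\varphi(U)\,Df]. \tag{8}$$
By rescaling, truncation and Fatou's lemma, (8) extends to every integrable monotone $f$. It says that the distributional derivative of $E[f\mid U=t]$ is at least $E[Df\mid U=t]$. This lower bound is non-negative, and it is positive for $f(x)=x_i$. This proves (i).

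By approximation, (8) also holds for the Lipschitz functions $\varphi=(\phi\circ\Phi^{-1}-1/k)_+$. Let $k\to\infty$, and use $(\phi\circ\Phi^{-1})'=-\Phi^{-1}$ and $\partial_iG=\sqrt p\,\partial_ig/\phi(\Phi^{-1}(g))$. The result is (ii).

*Proof of (iii) and uniqueness.* Take
$$\Psi(u,v)=u(v-u)_+^2-(1-u)(u-v)_+^2 .$$
Then $0\le\Psi_2\le2|u-v|$ and $\Psi_1+\Psi_2=(u-v)^2$. By (7), $\|g-f\|^2\le E[\Psi_2(g,f)(1-Df)]$. The Cauchy–Schwarz inequality gives
$$\|g-f\|\le2\|(1-Df)_+\|\qquad(f\in\mathcal M). \tag{9}$$

Put $r=D\tilde g$, $q=\sqrt{\sigma/\rho}$ and $d^2=\int(\sqrt\rho-\sqrt\sigma)^2$. Condition (6) for $g$ gives $Er\le1$. Condition (6) for $\tilde g$, with the inequality between arithmetic and harmonic means, gives $E[q^2/r]\le1$, where $0/0=0$. Therefore
$$E\frac{(r-q)^2}{r}\le2-2Eq=d^2 .$$
So $\|(r-q)1_{\{r\le1\}}\|\le d$. Since also $\|1-q\|\le d$, we have $\|(1-r)_+\|\le2d$, and (9) gives (iii). The case $\sigma=\rho$ gives uniqueness.

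*Proof of (iv).* We have $w^\top Sw=p$. Put $T=w^\top X/\sqrt p$ and $v=Sw/\sqrt p$, so that $v_i=1/(\sqrt p\,w_i)>0$. Then $T$ is standard normal, and $X=Tv+Y$ with $Y$ independent of $T$. For $g(x)=\Phi(w^\top x/\sqrt p)$ we find $Df=v^\top\nabla f/\phi(T)$. Hence
$$E[Df]=E\int_{-\infty}^\infty\frac{d}{dt}f(tv+Y)\,dt\le1,$$
because $t\mapsto f(tv+Y)$ is non-decreasing with values in $[0,1]$. □

**Remark 1.** By (ii) and $EG^2=p$, every monotone $f\in L^2(\mu)$ satisfies
$$\tfrac12Ef^2-\tfrac12EG^2\ge E[G(f-G)]\ge\sum_iE\log\frac{\partial_if}{\partial_iG}.$$
So $G$ minimizes $\frac12Ef^2-\sum_iE\log\partial_if$ whenever its terms are finite at $G$. On linear $f$, and on additive $f$, this is the functional that defines the OGI and the functional OGI in [20]. Dropping additivity makes the index exactly Gaussian and regression consistent for every density.

## 7 The large-sample limit

Let $X^1,X^2,\dots$ be independent with density $\rho$, and let $A_n=\{X^1,\dots,X^n\}$. Denote by $[a_n(x),b_n(x)]$ the intervals of Theorem 2 for the uniform distribution on $A_n$. They depend only on the dominance relations in the sample.

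**Theorem 4.** Let $\rho$ be any density on $\mathbb R^p$, and let $g$ be objective for $\rho$. Then, almost surely,
$$\frac1n\sum_{x\in A_n}\bigl(|a_n(x)-g(x)|+|b_n(x)-g(x)|\bigr)\to0 .$$

The proof is in the Appendix. Combining the theorem with Theorem 3 (iv) gives the following.

**Corollary 1.** Let $X$ have continuous marginal distribution functions $F_i$ and a Gaussian copula with positive definite correlation matrix $S$. Let $w$ be the objective weight of $S$. Then the unique fair ranking of an independent sample converges, in the sense of Theorem 4, to
$$\Phi\Bigl(p^{-1/2}\sum_iw_i\,\Phi^{-1}(F_i(x_i))\Bigr).$$

*Proof.* The normal scores $\Phi^{-1}(F_i(X_i))$ have joint law $\mathrm N(0,S)$. Almost surely they induce the same order on the sample. □

The sum inside $\Phi$ is the functional OGI of [20, Theorem 5].

## 8 Discussion

### 8.1 The reverse regression

One cannot require instead that $E[U\mid X_i]$ be non-decreasing for every $i$. Let $X$ be uniform on three unit squares with lower left corners $(0,1)$, $(1,2)$ and $(2,0)$. Let $u_1,u_2,u_3$ be the conditional means of $U$ on these squares. The requirement gives $u_1\le u_2\le u_3$ for $i=1$, and $u_3\le u_1$ for $i=2$. But every consistent ranking has $u_1<u_2$.

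### 8.2 High-dimensional data

If no individual dominates another, Theorem 2 says that the only fair ranking is a pure lottery. When comparable pairs are scarce, it is more useful to aim at fairness in the population and compute the objective function of an estimated density. By Theorem 3 (iii), the $L^2(\mu)$ error is then at most four times the Hellinger error, whatever $p$ is. We have no rate of convergence in Theorem 4.

### 8.3 Infinitely many variates

Lemma 4 uses the finiteness of $p$. We do not know whether Theorem 1 holds on $\mathbb R^{\mathbb N}$.

## A Appendix: proof of Theorem 4

### A.1 Reduction to step densities

**Lemma 6.** Let $A$ and $B$ be $n$-point sets with $|A\setminus B|\le\theta n$. Let $[a_x,b_x]$ and $[a'_x,b'_x]$ be the intervals for their uniform distributions. Then
$$\frac1n\sum_{x\in A\cap B}\bigl(|a_x-a'_x|+|b_x-b'_x|\bigr)\le2\sqrt{3\theta}.$$

*Proof.* Let $\ell$ and $\ell'$ be the lengths, extended by zero, and put $r_x=\ell'_x/\ell_x$ on $A$. By (5), the sums of $r_x$ and of $1/r_x$ over $A\cap B$ are each at most $n$. Hence $\sum_{A\cap B}(1-r_x)^2/r_x\le2\theta n$, and so $\sum_A(1-r_x)_+^2\le3\theta n$.

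Let $C$ be the random chain for $A$, and put $\Delta=\sum_{y\in C}(\ell_y-\ell'_y)_+$. Then $E\Delta=n^{-1}\sum_A(1-r_x)_+\le\sqrt{3\theta}$. For $x\in C\cap B$,
$$a'_x\ge\sum_{y\in C,\,y<x}\ell'_y\ge a_x-\Delta,\qquad 1-a'_x\ge\sum_{y\in C,\,y\ge x}\ell'_y\ge1-a_x-\Delta .$$
So $|a_x-a'_x|\le\Delta$, and likewise $|b_x-b'_x|\le\Delta$. Multiply by $\ell_x$, sum over $x\in C\cap B$, and take expectations. □

Map the data into $Q_p$ by $\Phi$. Given $\theta>0$, there is a density $\sigma$ within total variation distance $\theta$ of $\rho$ that is positive and constant on each cell of a cubic grid of $Q_p$. Couple the two samples so that corresponding points differ with probability at most $\theta$. By Lemma 6, Theorem 3 (iii) and the strong law of large numbers, the upper limits of the two errors in Theorem 4 differ by $O(\sqrt\theta)$.

We may therefore assume that $\rho$ is such a step density. For a monotone $f$ bounded on $Q_p$, put
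$$J(f)=\frac1pE\log\frac{\prod_i\partial_if}{\rho}\in[-\infty,\infty).$$
Applying (6) to the mean of the coordinates shows that $J(g)$ is finite. For $f\in\mathcal M$, concavity of the logarithm, (6) and (9) give
$$J(g)-J(f)\ge E[Df-1-\log Df]\ge\tfrac12\|(1-Df)_+\|^2\ge\tfrac18\|g-f\|^2. \tag{10}$$

### A.2 The optimal value

For a finite set $A\subset Q_p$, let $H(A)$ be the maximum of $\sum_{x\in A}\log\ell_x$ under the constraints in (4). For $\delta>0$, let $H_\delta(A)$ be the maximum under the constraints
$$\sum_{x\in C}\ell_x\le\mathbf 1^\top(\max C-\min C)+\delta\quad\text{for all non-empty chains }C\subset A .$$
For disjoint $A$ and $B$,
$$0\le H(A)+H(B)-H(A\cup B)\le|B|\log\frac{e|A\cup B|}{|B|}, \tag{11}$$
and the same holds for $H_\delta$. The first inequality follows by restriction. For the second, multiply the two maximizers by $|A|/|A\cup B|$ and $|B|/|A\cup B|$ and combine them.

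In particular, for fixed $\delta$, adding or moving one of $n$ points changes either value by $O(\log n)$. By the bounded differences inequality [18] and the Borel–Cantelli lemma, the values for $n$ independent points differ from their means by $o(n)$ almost surely. The same is true if only the points in a fixed region are kept.

For $B\subset A_n$, put $H^*(B)=H(B)+(|B|/p)\log n$.

**Lemma 7.** There is a constant $M=M(p,\rho)$ such that every random subset $B\subset A_n$ with $E|B|=\theta n$ satisfies $E|H^*(B)|\le2n\theta\log(M/\theta)$.

*Proof.* Divide $Q_p$ into $k^p$ equal cells, where $k=\lceil n^{1/p}\rceil$. Let $N(x)$ be the number of sample points in the cell of $x$, and put $\Sigma=\sum_{x\in A_n}N(x)$. Then $\Sigma\ge n$ and $E\Sigma\le n(1+\max\rho)$.

A chain meets at most $pk$ cells, so $\ell_x=1/(pkN(x))$ is feasible. On the other hand, the cells lie on at most $pk^{p-1}$ diagonals in the direction $\mathbf 1$. Choosing at most one point from each cell of a diagonal gives a chain. So every feasible $\ell$ satisfies $\sum_{x\in B}\ell_x/N(x)\le pk^{p-1}$.

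With $m=|B|$, Jensen's inequality yields
$$-m\log\frac{pk\Sigma}{m}\le H(B)\le m\log\frac{pk^{p-1}}m+m\log\frac\Sigma m .$$
Thus $|H^*(B)|\le2m\log(2^pp\Sigma/m)$. This bound is jointly concave in $(m,\Sigma)$, and taking expectations finishes the proof. □

Let $t_m(\delta)$ be the mean of $H_\delta$ for $m$ independent uniform points in $Q_p$. Define
$$c(\delta)=\limsup_{m\to\infty}\Bigl(\frac{t_m(\delta)}m+\frac{\log m}p\Bigr),\qquad c=\lim_{\delta\downarrow0}c(\delta).$$
The limit exists by monotonicity, and it is finite. For the upper bound, use $H_\delta(A)\le H(A)+|A|\log(p+\delta)$ and Lemma 7. For the lower bound, use the grid in the proof of Lemma 7 with $n=m$. A chain from $x$ to $y$ meets at most $k\mathbf 1^\top(y-x)+p+1$ cells. So $\ell_x=1/(kN(x))$ is feasible once $(p+1)/k\le\delta$, which gives $c(\delta)\ge-\log2$.

### A.3 Lower bound

**Lemma 8.** Almost surely, $\liminf_nH^*(A_n)/n\ge c+J(g)$.

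*Proof.* By concentration, it suffices to bound the mean. Let $f:Q_p\to[0,1]$ be smooth with positive partial derivatives. Refine the grid of $\rho$ into cubes $K$. On each cube put
$$w_i=\min_K\partial_if,\qquad\psi_K=\frac1p\log\frac{\prod_iw_i}{\rho|_K}.$$

Fix $\delta>0$ and an integer $m$. Pack each $K$ with a grid of boxes with sides $h/w_i$, where $h=h(K,n)$ is chosen so that each box has probability $m/n$. Then
$$\log h+\frac{\log n}p=\psi_K+\frac{\log m}p .$$
The probability of the unpacked region tends to zero. By (11) and Lemma 7, discarding its points changes $EH^*(A_n)$ by $o(n)$.

Rescale each box to $Q_p$, and give its sample points $h$ times the lengths that attain $H_\delta$. A chain in $K$ from $x$ to $y$ meets at most $w^\top(y-x)/h+p+1$ boxes. Its total length is therefore at most
$$(1+\delta)\,w^\top(y-x)+(p+1)\delta h\le(1+\delta)\bigl(f(y)-f(x)\bigr)+o(1).$$
Summing over the finitely many cubes, we see that every chain has total length at most $1+2\delta$ for large $n$. Division by $1+2\delta$ makes the lengths feasible in (4).

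The number $\nu$ of points in a box is binomial with mean $m$. By (11), $Et_\nu(\delta)=t_m(\delta)+O(\sqrt m\log m)$, uniformly in $n$. Hence
$$\liminf_n\frac{EH^*(A_n)}n\ge\frac{t_m(\delta)}m+\frac{\log m}p+\sum_K\mu(K)\psi_K-\log(1+2\delta)-O\Bigl(\frac{\log m}{\sqrt m}\Bigr).$$
Take the upper limit in $m$, let $\delta\to0$, and refine the cubes. This gives the lower bound $c+J(f)$.

Finally take $f(x)=(1-\epsilon)(g*\chi)(x)+\epsilon\mathbf 1^\top x/p$, where $\chi$ is a standard mollifier. We have $\partial_i(g*\chi)\ge(\partial_ig)*\chi$, and the right side tends to $\partial_ig$ almost everywhere as $\chi$ concentrates. Fatou's lemma gives $\liminf J(f)\ge J(g)+\log(1-\epsilon)$. Let $\epsilon\to0$. □

### A.4 Upper bound and conclusion

Fix a sample sequence for which Lemma 8 holds. We also require the concentration statements of A.2 and the strong law of large numbers for the countably many choices used below. These involve only boxes with rational vertices, complements of finite unions of such boxes, and rational $\delta$ and $\tau$. Almost every sequence qualifies.

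Define $f_n\in\mathcal M$ by $f_n(x)=\max\{b_n(y):y\in A_n,\ y\le x\}$, with $\max\emptyset=0$. Given any subsequence, Helly's theorem provides a further subsequence along which $f_n$ converges to some $f\in\mathcal M$ at the continuity points of $f$. We work along it.

For $x\in A_n$ and $y\ll x$, we have $f_n(y)\le a_n(x)\le b_n(x)=f_n(x)$. Comparing with a finite net of continuity points gives, for every $\tau>0$ and all large $n$,
$$f(x-\tau\mathbf 1)-\tau\le a_n(x)\le b_n(x)\le f(x+\tau\mathbf 1)+\tau\qquad(x\in A_n). \tag{12}$$

We claim that
$$\limsup_nH^*(A_n)/n\le c+J(f). \tag{13}$$
Fix $\epsilon,\delta>0$, and put
$$f_\epsilon(x)=f(x)+\epsilon\mathbf 1^\top x,\qquad\psi=\frac1p\log\frac{\prod_i\partial_if_\epsilon}{\rho}.$$
The function $\psi$ is integrable on $Q_p$. Almost every $x$ is a Lebesgue point of $\psi$, a point of differentiability of $f_\epsilon$, and an interior point of a cell of $\rho$. At such a point put $w=\nabla f_\epsilon(x)$, and consider the box $\beta=\prod_i[x_i,x_i+h/w_i]$.

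For all sufficiently small $h$,
$$\log h-\frac1p\log\mu(\beta)=\psi(x),\qquad\Bigl|\int_\beta\psi\,d\mu-\psi(x)\mu(\beta)\Bigr|\le\delta\mu(\beta).$$
Moreover, (12) with $\tau=h^2$ and differentiability show that, for small $h$ and then large $n$, the optimal lengths along any sample chain $C$ in $\beta$ from $y$ to $y'$ satisfy
$$\sum_{z\in C}\ell_z\le b_n(y')-a_n(y)\le w^\top(y'-y)+\delta h . \tag{14}$$

By Vitali's covering theorem, there are finitely many disjoint boxes of this kind whose complement $R$ in $Q_p$ satisfies $\int_R(1+|\psi|)\,d\mu<\delta$. Shrink the boxes slightly so that their vertices are rational, keeping this bound.

The sides of each box are still at most $h/w_i$. By (14), the lengths $\ell_z/h$ are therefore feasible for $H_\delta$ after the box is rescaled to $Q_p$. The points falling in a box are independent and uniform. Hence
$$\limsup_n\frac1n\sum_{z\in A_n\cap\beta}\Bigl(\log\ell_z+\frac{\log n}p\Bigr)\le\mu(\beta)\Bigl(c(\delta)+\log h-\frac1p\log\mu(\beta)\Bigr).$$
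The effect of the shrinking on the right side can be made arbitrarily small. The points in $R$ contribute at most $H^*(A_n\cap R)/n$. By Lemma 7 and concentration, its upper limit is at most $O(\delta\log(1/\delta))$.

Summing over the boxes and letting $\delta\to0$ gives the upper bound $c+J(f_\epsilon)$. Monotone convergence as $\epsilon\to0$ proves (13).

By (13) and Lemma 8, $J(f)\ge J(g)$. By (10), $f=g$ almost everywhere on $Q_p$. Both functions are monotone. So at points farther than $2\tau$ from the boundary, we may replace $f(x\pm\tau\mathbf 1)$ in (12) by $g(x\pm2\tau\mathbf 1)$. By the strong law of large numbers, the upper limit of the error in Theorem 4 along our subsequence is at most
$$2E\bigl[g(X+2\tau\mathbf 1)-g(X-2\tau\mathbf 1)\bigr]+O(\tau).$$
This tends to zero with $\tau$, since $g$ is continuous almost everywhere. The original subsequence was arbitrary, so Theorem 4 follows. □
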